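# A minimax-coverage prior for Bayesian estimation of seismic fragility curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a seismic fragility curve is estimated from a few binary outcomes, safety decisions rest on the upper edge of a posterior credibility band. Van Biesbroeck, Gauchy, Feau and Garnier compute this band with the Jeffreys prior $(\det I)^{1/2}$, where $I$ is the Fisher information. We ask which prior makes the edges of the band hold with their stated frequency along the whole curve. With $k$ observations, no prior removes the $k^{-1/2}$ term of the coverage error at every intensity. We prove that one prior nevertheless minimizes its largest value along the curve, for all true parameters and all credibility levels at once. This prior is $(\det I)^{5/8}$ in the probit regression coefficients. It is unique, has no hyperparameter, and is proper, so it also handles separated samples. We establish the coverage expansion uniformly as the log standard deviation $\beta$ tends to zero. The leading error is then of order $\sqrt{\beta/k}$, against $1/\sqrt{k\beta}$ for the Jeffreys prior, whose error is on the unsafe side. For $d$ regression coefficients, the exponent $(2d+1)/(2d+4)$ is optimal in mean square.

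## 1. Introduction

A fragility curve relates the failure probability of a structure to an intensity measure (IM) of the ground motion. The log-normal model, with median $\alpha$ and log standard deviation $\beta$, has been standard since the first seismic risk studies of nuclear plants [2]. Its main use is one-sided: the engineer wants to state with high confidence, say 95%, that the failure probability at some intensity is low, say at most 5%.

With scarce data, such a statement depends on the prior. Straub and Der Kiureghian [3] combine a log-normal prior on $\alpha$ with $1/\beta$. Van Biesbroeck et al. [1] derive the Jeffreys prior from the distribution of the IM. They compare the resulting bands by quadratic error and width, and note that the posterior is improper when an intensity threshold separates failures from non-failures. Later work [4, 5] repairs this with a factor $\beta^\gamma$, where $\gamma$ is chosen by the user. These criteria do not measure how often a credibility bound is correct.

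That frequency is the subject of probability matching. For a scalar parameter, Welch and Peers [6] showed that the Jeffreys prior cancels the leading coverage error. With several parameters, each quantity of interest imposes its own differential equation on the prior [7, 8, 9]. Datta [10] studied when several such equations have a common solution; see also [11]. A band involves one equation for each intensity, and we will see that they have no common solution. Compromises between quantities of interest have been sought with other criteria [12]. Powers of $\det I$ also appear in information geometry [13] and as penalties in binary regression [14]. To our knowledge, neither the exponent found here nor its optimality has been identified before.

In this paper, we minimize the largest coverage error along the curve. The solution is explicit for every IM distribution considered. If $J$ is the prior of [1], it is

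$$\pi^*(\alpha,\beta)\propto \alpha^{1/4}\beta^{3/4}J(\alpha,\beta)^{5/4}. \tag{1}$$

Section 2 sets out the model and Section 3 recalls the matching theory. The prior is derived in Section 4 and compared with existing ones in Section 5. Section 6 concludes. Appendix A states and proves the asymptotic results, including a coverage expansion that remains valid for arbitrarily steep curves.

## 2. Bayesian model and credibility bounds

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The fragility curve is

$$P_f(a)=\Phi\Big(\frac{\log a-m}{\beta}\Big),\qquad m=\log\alpha,\quad \theta=(\alpha,\beta)\in(0,\infty)^2 .$$

We observe $k$ independent pairs $(a_i,z_i)$, where $z_i=1$ indicates a failure and has conditional probability $P_f(a_i)$. Their likelihood is $\ell_k(\theta)=\prod_i P_f(a_i)^{z_i}(1-P_f(a_i))^{1-z_i}$. As in [1], the IM is random with a known distribution. We write $X$ for its logarithm.

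**Assumption 1.** The density $p$ of $X$ is positive and continuously differentiable, $p'$ is bounded, and $p(x)\le Ce^{-cx^2}$ for some $c,C>0$.

This covers log-normal IMs and Gaussian kernel estimates of $p$.

Put $\xi(x)=(1,x)$ and $\vartheta=(u,v)=(-m/\beta,1/\beta)$, so that $P_f(a)=\Phi(\vartheta\cdot\xi(\log a))$. In these regression coordinates, the Fisher information is

$$I(\vartheta)=\mathbb E\big[w(\vartheta\cdot\xi(X))\,\xi(X)\xi(X)^\top\big],\qquad w=\frac{\varphi^2}{\Phi(1-\Phi)}. \tag{2}$$

The function $w$ is even, and it and all its derivatives are $O(e^{-t^2/4})$. We write $|I|=\det I$ and $w_j=\int t^jw(t)\,dt$. Numerically, $w_0\approx1.81$ and $w_2\approx2.21$.

Unless their arguments are $(\alpha,\beta)$, priors are densities with respect to

$$du\,dv=\beta^{-3}\,dm\,d\beta=\alpha^{-1}\beta^{-3}\,d\alpha\,d\beta .$$

The Jeffreys prior is $\pi_J=|I|^{1/2}$, that is, $J(\alpha,\beta)=\alpha^{-1}\beta^{-3}|I|^{1/2}$.

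For a prior $\pi$ and $r\in(0,1)$, let $q_r(a)$ be the posterior $r$-quantile of $P_f(a)$. Its *coverage* is

$$\mathcal C_k^\pi(\theta,a,r)=\mathbb P_\theta\big(P_f(a)\le q_r(a)\big).$$

Ideally it equals $r$. The bands of [1] have edges $q_{0.025}$ and $q_{0.975}$.

## 3. Probability matching theory

With $\xi_a=\xi(\log a)$, define

$$n_a=\frac{I^{-1}\xi_a}{(\xi_a^\top I^{-1}\xi_a)^{1/2}},\qquad b_\pi(\theta,a)=\frac{\operatorname{div}_\vartheta(\pi n_a)}{\pi}.$$

The vector $n_a$ has unit length for the scalar product $I$. The classical expansion [7, 9, 11] reads

$$\mathcal C_k^\pi(\theta,a,r)=r+\frac{\varphi_r\,b_\pi(\theta,a)}{\sqrt k}+o(k^{-1/2}),\qquad \varphi_r=\varphi(\Phi^{-1}(r)). \tag{3}$$

Proposition 3 proves (3) for our model, uniformly in $a$, for every bounded positive $C^2$ prior. Consequently,

$$\sqrt k\,\sup_{a>0}\big|\mathcal C_k^\pi(\theta,a,r)-r\big|\longrightarrow\varphi_r B_\pi(\theta),\qquad B_\pi(\theta)=\sup_{a>0}|b_\pi(\theta,a)| .$$

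Our criterion is $B_\pi(\theta)$. It concerns each edge separately. In an equal-tailed band the leading errors of the two edges cancel, so the two-sided coverage can hide an unsafe upper edge.

At a given $\theta$, minimizing $B_\pi(\theta)$ means choosing the vector $\nabla\log\pi$ at that point. In general, the best vectors at different points need not form a gradient field. We now show that here they do.

## 4. Constructing the minimax prior

### 4.1. Calculating the prior

By (2), the derivative of $n'^\top In''$ in the direction $n$ is

$$A(n,n',n'')=\mathbb E\big[w'(\vartheta\cdot\xi)(n\cdot\xi)(n'\cdot\xi)(n''\cdot\xi)\big],\qquad \xi=\xi(X).$$

This form is symmetric in all three arguments. Let $(n_j)$ be an $I$-orthonormal basis. The formulas for the derivatives of a determinant and of an inverse give

$$\partial_n\log|I|=\sum_jA(n,n_j,n_j),\qquad \operatorname{div}n_a=-\sum_jA(n_j,n_j,n_a)+\tfrac12A(n_a,n_a,n_a).$$

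By symmetry, $b_\pi(\theta,a)$ is therefore the value at $n=n_a$ of

$$b_\pi(n)=\partial_n\log\frac{\pi}{|I|}+\tfrac12A(n,n,n). \tag{4}$$

Let $W=\mathbb E\,w(\vartheta\cdot\xi)$. Let $\bar x$ and $\sigma$ be the mean and standard deviation of the density $w(\vartheta\cdot\xi(x))p(x)/W$. We use the orthonormal basis defined by

$$n_1\cdot\xi(x)=W^{-1/2},\qquad n_2\cdot\xi(x)=W^{-1/2}(x-\bar x)/\sigma .$$

Write $n=n_1\cos\psi+n_2\sin\psi$. The vector $n_a$ has angle $\arctan((\log a-\bar x)/\sigma)$, so it sweeps an open half-circle as $a$ varies. Since (4) is odd in $n$, $B_\pi(\theta)$ is the maximum of $b_\pi(n)$ over the whole circle.

Expanding the cubic form in harmonics gives

$$\begin{aligned}A(n,n,n)={}&\tfrac34\big[(A_{111}+A_{122})\cos\psi+(A_{112}+A_{222})\sin\psi\big]\\&+\tfrac14\big[(A_{111}-3A_{122})\cos3\psi+(3A_{112}-A_{222})\sin3\psi\big].\end{aligned} \tag{5}$$

The first bracket is $\partial_n\log|I|$. The second is $\operatorname{Re}(\Gamma e^{-3i\psi})$, where

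$$\Gamma(\theta)=W^{-3/2}\,\mathbb E\big[w'(\vartheta\cdot\xi)\,\zeta(X)^3\big],\qquad \zeta(x)=1+i\,\frac{x-\bar x}{\sigma}. \tag{6}$$

Substituting in (4), and using $1-\frac38=\frac58$, we obtain

$$b_\pi(n)=\partial_n\log\frac{\pi}{|I|^{5/8}}+\tfrac18\operatorname{Re}\big(\Gamma e^{-3i\psi}\big). \tag{7}$$

**Proposition 1.** *Let $\pi^*=|I|^{5/8}$. For every $\theta$ and every positive $C^1$ prior $\pi$,*

$$B_{\pi^*}(\theta)=\frac{|\Gamma(\theta)|}{8},\qquad B_\pi(\theta)\ge B_{\pi^*}(\theta)+\tfrac12\Big\|\nabla\log\frac{\pi}{\pi^*}\Big\|,$$

*where $\|g\|^2=g^\top I^{-1}g$. Thus $\pi^*$ minimizes $B_\pi(\theta)$ at every $\theta$, and it is the only prior that does so, up to a constant factor.*

*Proof.* The equality follows from (7). For the inequality we use Chebyshev's equioscillation argument. The last term of (7) equals $|\Gamma|/8$ at three unit vectors $120^\circ$ apart. One of them lies within $60^\circ$ of the direction maximizing the linear term. There the linear term is at least half its maximum, which is $\|\nabla\log(\pi/\pi^*)\|$. Uniqueness follows because the parameter space is connected. ∎

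Proposition 5 shows that $\Gamma$ does not vanish identically. Hence no prior satisfies $b_\pi\equiv0$, and $|\Gamma|/8$ is the error that no choice of prior can remove.

### 4.2. Practical implementation

In the usual coordinates, $\pi^*(\alpha,\beta)=\alpha^{-1}\beta^{-3}|I|^{5/8}$, which is (1). A table of $J$ computed as in [1] thus yields $\pi^*$ without further integration. Like $J$, it depends only on the IM distribution and can be shared by all components at a site. Although the exponent $5/8$ refers to the regression coordinates, the criterion $B_\pi$ does not depend on coordinates, and so neither does the resulting measure.

By Proposition 4, $\pi^*$ has finite mass. Its posterior is therefore proper for every sample, including separated samples and samples without failures. At fixed $\alpha$, the density $\pi^*(\alpha,\beta)$ is of order $\beta^{-1/2}$ at zero, whereas $J$ is of order $\beta^{-1}$. Both are of order $\beta^{-3}$ at infinity.

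### 4.3. Extension to several intensity measures

Now let $X\in\mathbb R^{d-1}$, $d\ge2$, have a density bounded by $Ce^{-c|x|^2}$, and let $\vartheta=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. Formulas (2) and (4) are unchanged. Write $\langle\cdot\rangle$ for the uniform average over the unit sphere of $I$.

**Proposition 2.** *The prior $\pi_d=|I|^{(2d+1)/(2d+4)}$ is proper. At every $\vartheta$, every positive $C^1$ prior satisfies*

$$\langle b_\pi^2\rangle=\langle b_{\pi_d}^2\rangle+\frac1d\Big\|\nabla\log\frac{\pi}{\pi_d}\Big\|^2,\qquad \max_n|b_{\pi_d}(n)|\le\frac{4(d-1)}{d+2}\max_n|b_\pi(n)| .$$

*Proof.* In orthonormal coordinates,

$$\langle n^in^j\rangle=\frac{\delta_{ij}}d,\qquad \langle n^in^jn^ln^q\rangle=\frac{\delta_{ij}\delta_{lq}+\delta_{il}\delta_{jq}+\delta_{iq}\delta_{jl}}{d(d+2)}.$$

For a symmetric trilinear form $P$, the orthogonal projection of $P(n,n,n)$ on linear functions is thus $\frac3{d+2}\sum_jP(n,n_j,n_j)$. By (4), the projection of $b_\pi$ is $\partial_n\log(\pi/\pi_d)$ and the remainder is $b_{\pi_d}$. This proves the identity.

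Next write $b_\pi(n)=P(n,n,n)$ on the sphere, by multiplying its linear term by $n^\top In$. Complete any unit vector $n_1$ to an orthonormal basis. The projection formula gives

$$b_{\pi_d}(n_1)=\frac1{d+2}\sum_{j=2}^d(P_{111}-3P_{1jj}).$$

By (5), each summand is four times the average of $b_\pi$ at the angles $0,\pm120^\circ$ in the plane of $n_1,n_j$. This proves the inequality. Properness follows from Lemma 1 in the appendix. ∎

Apart from properness, Propositions 1 and 2 use only the form (2) of the information. The same calculation therefore applies to the matching coefficient of logistic, Poisson and other generalized linear models with known dispersion.

## 5. Comparison with competing priors

The differences between priors are largest for steep curves. The relevant sample size is then $\lambda=k\beta p(m)$, roughly the number of log-intensities falling in a window of width $\beta$ around $m$.

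**Jeffreys prior.** Let $t=\Phi^{-1}(P_f(a))$. When $\beta\to0$ and $\lambda\to\infty$ at fixed $\alpha$, Propositions 3 to 5 give

$$\mathcal C_k^{\pi_J}(\theta,a,r)=r+\frac{\varphi_r}{\sqrt\lambda}\bigg(\frac{t}{2\sqrt{w_2(t^2+w_2/w_0)}}+o(1)\bigg), \tag{8}$$

uniformly in $a$. The correction is negative below the median, so small failure probabilities exceed their upper bound too often. For $r=0.95$ and $P_f(a)=0.05$, this happens with probability about $0.05+0.029/\sqrt\lambda$.

**Minimax prior.** The same propositions give, for every $\delta>0$,

$$\sup_a\big|\mathcal C_k^{\pi^*}(\theta,a,r)-r\big|\le C\Big(\sqrt{\beta/k}+(k\beta)^{-1+\delta}\Big).$$

The ratio of the worst errors of $\pi^*$ and $\pi_J$ therefore tends to zero throughout the regime of (8).

The optimality of $\pi^*$ is not driven by remote tails of the curve. If $p'(m)\ne0$, then $\Gamma/\sqrt\beta$ has a nonzero real limit. The three extremal intensities in Proposition 1 then tend to $t=0$ and $t=\pm\sqrt{3w_2/w_0}$, which are failure probabilities of about 3%, 50% and 97%.

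**Other priors.** The coefficient $b_\pi$ of the prior of [3] has the same leading term as that of $\pi_J$. For the constrained prior $\beta^\gamma\pi_J$, this term is multiplied by $1-2\gamma$. Coverage thus singles out $\gamma=1/2$ within that family.

**Nearly separated samples.** When $\lambda$ stays bounded, separation has non-vanishing probability. Suppose that the improper Jeffreys posterior is then interpreted as a limit of truncations. Proposition 6 shows that its bound on a 5% failure probability can have coverage below 47%, whatever the nominal level. With $\pi^*$, the coverage on the lower half of the curve tends to one as $r\to1$, uniformly in the sample size and down to $\beta=0$.

## 6. Conclusion

No prior calibrates a fragility band to order $k^{-1/2}$ at all intensities, but there is a best one. It raises the exponent of the Fisher determinant from $1/2$ to $5/8$. This change also makes the prior proper and removes the growth of the leading coverage error for steep curves, at no additional computational cost.

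The optimality is asymptotic. It assumes that the log-normal model holds and that the intensities are drawn from $p$. We do not claim nominal coverage in small samples, where our guarantee is the qualitative one of Proposition 6, and we have not measured the gain by simulation.

## Appendix A. Coverage and prior asymptotics

Sections A.1 to A.3 state the results, and A.4 contains the proofs.

Fix a strip $\Theta_0=[\alpha_-,\alpha_+]\times(0,\beta_+]$ with $\alpha_->0$. Given $\theta$, put $t=(x-m)/\beta$ and define local coordinates $h=(h_1,h_2)$, $h_2>-1$, by

$$\vartheta_h\cdot\xi(x)=t+h\cdot\xi(t).$$

This change of coordinates is affine, with $\beta_h=\beta/(1+h_2)$ and $m_h=m-\beta_hh_1$. The information for $h$ is $\beta G(h)$, where

$$G(h)=\int w(t+h\cdot\xi(t))\,\xi(t)\xi(t)^\top p(m+\beta t)\,dt,\qquad |I(\vartheta_h)|=\beta^4|G(h)|. \tag{A.1}$$

For $|h|\le1/4$, the matrix $G(h)$ and its $h$-derivatives extend continuously to $\beta=0$, and $G(h)$ remains positive definite there. By compactness, they and $G^{-1}$ are bounded uniformly on $\Theta_0$.

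We call a positive $C^2$ prior *regular on* $\Theta_1\subset\Theta_0$ if there is $C$ such that, for all $\theta\in\Theta_1$:

- **(R1)** the first two derivatives of $h\mapsto\log\pi(\vartheta_h)$ are bounded by $C$ on $|h|\le1/4$;
- **(R2)** $\pi(\vartheta_h)\le C(1+\kappa_h)^C\pi(\vartheta)$ for all $h$, where $\kappa_h=\min(1,\beta_h)/\beta$.

Every bounded positive $C^2$ prior is regular on a single point.

### A.1. Coverage asymptotics

**Proposition 3.** *Let $\pi$ be regular on $\Theta_1$, and fix $r\in(0,1)$ and $\delta>0$. There is $C$ such that*

$$\Big|\mathcal C_k^\pi(\theta,a,r)-r-\frac{\varphi_r\,b_\pi(\theta,a)}{\sqrt k}\Big|\le C(k\beta)^{-1+\delta}$$

*for all $\theta\in\Theta_1$, $a>0$ and $k\ge1/\beta$. This holds however $q_r$ is defined on samples with an improper posterior.*

### A.2. Prior asymptotics

**Proposition 4.** *For $s\ge0$, the prior $|I|^s$ is regular on $\Theta_0$. It is proper if and only if $s>1/2$. At fixed $\alpha$, its density in $(\alpha,\beta)$ is equivalent to $\alpha^{-1}(w_0w_2p(m)^2)^s\beta^{4s-3}$ as $\beta\to0$, and to $|I(0)|^s\alpha^{-1}\beta^{-3}$ as $\beta\to\infty$.*

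**Proposition 5.** *On $\Theta_0$ we have $B_{\pi^*}(\theta)\le C\sqrt\beta$. As $\beta\to0$ at fixed $\alpha$,*

$$\frac{\Gamma(\theta)}{\sqrt\beta}\to\frac{2p'(m)}{\sqrt{w_0}\,p(m)^{3/2}},\qquad \sqrt\beta\;b_{\beta^\gamma\pi_J}(\theta,\alpha e^{\beta t})\to\frac{(1-2\gamma)\,t}{2\sqrt{p(m)w_2(t^2+w_2/w_0)}},$$

*the latter uniformly in $t\in\mathbb R$. The prior of [3] has the same limit as $\gamma=0$.*

### A.3. Nearly separated samples

When the Jeffreys posterior is improper, we define $q_r(a)$ by restricting the prior to $\beta\ge\beta_-$ and taking the upper limit of the quantile as $\beta_-\to0$.

**Proposition 6.**

*(i) Fix $\alpha$ and $r\in(0,1)$. Let $\beta=1/(kp(m))$, and choose $a$ so that $P_f(a)=0.05$. Then*

$$\limsup_{k\to\infty}\mathcal C_k^{\pi_J}(\theta,a,r)<0.47 .$$

*(ii) The minimax prior satisfies*

$$\lim_{r\to1}\ \inf_{k\ge1,\ \theta\in\Theta_0,\ a\le\alpha}\mathcal C_k^{\pi^*}(\theta,a,r)=1 .$$

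### A.4. Proofs

The positive constants $c,C$ may change from line to line. We start with two bounds.

**Lemma 1.** *In the setting of Section 4.3,*

$$|I(u,v)|\le C(1+|v|)^{-(d+2)}\exp\big(-cu^2/(1+|v|^2)\big).$$

*Hence $|I|^s$ is integrable when $s>d/(d+2)$.*

**Lemma 2.** *For $\theta\in\Theta_0$ and every $\theta'$,*

$$\mathbb E_\theta\,\ell_k(\theta')\le\exp\big(-ck\min(1,\beta'+|m'-m|)\big).$$

*Proof of Lemma 1.* As symmetric matrices,

$$I\le C\int e^{-(u+v\cdot x)^2/4-c|x|^2}\xi(x)\xi(x)^\top dx .$$

The determinant of this integral is the $d$-th power of the mass of the Gaussian weight, times the determinant of its covariance. The mass is at most $C(1+|v|)^{-1}\exp(-cu^2/(1+|v|^2))$. The covariance has determinant at most $C(1+|v|)^{-2}$. This gives the bound. Integrating its $s$-th power in $u$ leaves $C(1+|v|)^{1-(d+2)s}$, which is integrable on $\mathbb R^{d-1}$ when $(d+2)s>d$. ∎

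*Proof of Lemma 2.* Let $f$ and $f'$ be the values of the two curves at $X$. Then $1-\mathbb E_\theta\ell_1(\theta')$ is the expectation of

$$f(1-f')+f'(1-f)=\tfrac12-2(f-\tfrac12)(f'-\tfrac12).$$

This quantity is at least $1/2$ for $X$ between $m$ and $m'$, so its expectation is at least $c\min(1,|m'-m|)$. It is also at least $\min(f',1-f')$, hence at least $\Phi(-1)$ when $|X-m'|\le\beta'$. If $|m'-m|\le1$, this gives the lower bound $c\min(1,\beta')$. Combine the two bounds and use independence. ∎

#### A.4.1. Proof of Proposition 3

We follow the usual combination of Laplace and Edgeworth expansions [11, 15], with $N=k\beta$ in place of $k$. We may assume that $N$ is large. Put $\varepsilon=N^{-1/2}$ and fix a small $\eta>0$. The notation $O^*(\varepsilon^2)$ means a bound $CN^{-1+C'\eta}$, where $C'$ is an absolute constant. At the end we take $C'\eta<\delta$. All bounds are uniform in $\theta\in\Theta_1$ and $a$.

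*Step 1: the likelihood.* Let $l(t,z)=\log\Phi((2z-1)t)$, which is concave in $t$, and let $T=(X-m)/\beta$. The function $\mu=\varphi/\Phi$ satisfies $\mu'=-\mu(\mu+t)$. Thus $l$ and its derivatives grow at most polynomially, and have Gaussian decay as $(2z-1)t\to+\infty$. The opposite outcome has probability $\Phi(-|t|)$, and $T$ has density at most $C\beta$. Consequently the envelope

$$F=(1+|T|)^4\max_{0\le j\le4}\ \sup_{|h|\le1/4}\big|l^{(j)}(T+h\cdot\xi(T),z)\big|$$

satisfies $\mathbb EF^j\le C_j\beta$ for every $j\ge1$.

By Rosenthal's inequality, the centered sum of $k$ independent copies of any variable dominated by $CF$ has $j$-th absolute moment $O(N^{j/2})$ for $j\ge2$. It therefore exceeds $N^{1/2+\eta}$ in absolute value with probability $O(1/N)$. Let $\mathcal G$ be the event on which this does not occur for $F$, or for any $h$-derivative of order one to three of the log-likelihood at $0$. On $\mathcal G$ we also have $\sum_iF_i\le CN$ and $\ell_k(\theta)\ge e^{-CN}$.

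Choose a matrix $D$ such that $D^\top G(0)D$ is the identity and $D^\top\xi((\log a-m)/\beta)$ is a positive multiple of $(1,0)$. Both $D$ and $D^{-1}$ are bounded. Set $h=\varepsilon Dy$. The curve with parameter $\vartheta_h$ lies below the true curve at $a$ exactly when $y_1\le0$. Hence, if $U$ is the posterior probability of $\{y_1\le0\}$, the coverage event is $\{U\le r\}$.

Write $g=D^\top\xi(T)$, evaluate derivatives of $l$ at $(T,z)$, and set

$$S=\varepsilon\sum_il_i'g_i,\qquad \Delta=\varepsilon\sum_i\big(l_i''g_ig_i^\top-\mathbb E[l''gg^\top]\big),\qquad \rho=D^\top\nabla_h\log\pi(\vartheta_h)\big|_{h=0},$$

$$K=\beta^{-1}\mathbb E[l'^3g^{\otimes3}],\qquad M=\beta^{-1}\mathbb E[l'l''g^{\otimes3}],\qquad L=\beta^{-1}\mathbb E[l'''g^{\otimes3}].$$

The three tensors are symmetric and bounded. Let $\Lambda(y)$ be the likelihood ratio of $\vartheta_h$ to $\vartheta$. On $\mathcal G$, Taylor's formula and (R1) give, for $|y|\le N^{2\eta}$,

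$$\log\frac{\Lambda(y)\pi(\vartheta_h)}{\pi(\vartheta)}=S\cdot y-\tfrac12|y|^2+\varepsilon R(y)+O^*(\varepsilon^2), \tag{A.2}$$

where $R(y)=\rho\cdot y+\frac12y^\top\Delta y+\frac16L(y,y,y)$.

*Step 2: the posterior tail.* On $\mathcal G$ we have $\log\Lambda\le-N^{4\eta}/4$ on the circle $|y|=N^{2\eta}$. Since $\log\Lambda$ is concave and vanishes at $0$,

$$\Lambda(y)\le\exp(-N^{2\eta}|y|/4)\qquad\text{for }|y|\ge N^{2\eta}.$$

Consider the integral of $\Lambda(y)\pi(\vartheta_h)/\pi(\vartheta)$ outside this circle. By (R2), the part where $\kappa_h\le N$ is $O(1/N)$.

On the remaining part, we use

$$\Lambda(y)\le e^{-N^{2\eta}|y|/8}\,e^{CN}\,\ell_k(\vartheta_h)^{1/2}.$$

Lemma 2 and Jensen's inequality give $\mathbb E\,\ell_k(\vartheta_h)^{1/2}\le e^{-cN\kappa_h}$. The expectation on $\mathcal G$ of this part is therefore at most

$$C\sup_{\kappa>N}(1+\kappa)^Ce^{CN-cN\kappa}=O(N^{-2}).$$

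By Markov's inequality, the whole outer integral is $O(1/N)$ outside an event of probability $O(1/N)$. By (A.2), the inner integral is finite and bounded below. In particular, the posterior is proper outside that event.

*Step 3: the posterior probability.* Up to a total variation error $O^*(\varepsilon^2)$, the posterior of $y$ is now $\mathcal N(S,\mathrm{Id})$ multiplied by $1+\varepsilon(R-\bar R)$, where $\bar R$ is the Gaussian mean of $R$. For $Y\sim\mathcal N(s,1)$, the covariances of $\mathbf 1_{Y\le0}$ with $Y$, $Y^2$ and $Y^3$ are $-\varphi(s)$, $-s\varphi(s)$ and $-(s^2+2)\varphi(s)$. Integrating first in $y_2$, we find

$$U=\Phi(-S_1)-\varepsilon\varphi(S_1)Q+O^*(\varepsilon^2)=\Phi(-S_1-\varepsilon Q)+O^*(\varepsilon^2), \tag{A.3}$$

where

$$Q=\rho_1+\Delta_{12}S_2+\tfrac12L_{122}(S_2^2+1)+\tfrac12(\Delta_{11}+L_{112}S_2)S_1+\tfrac16L_{111}(S_1^2+2).$$

*Step 4: a uniform Edgeworth expansion.* Let

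$$V=(l',Tl',l'',Tl'',T^2l''),\qquad Y=\varepsilon\sum_i(V_i-\mathbb EV).$$

The pair $(S,\Delta)$ is the image of $Y$ under a linear map that is bounded and has bounded inverse.

The analytic curve $t\mapsto V(t,1)$ lies in no affine hyperplane. Indeed, suppose that $P_1\mu+P_2\mu'$ is constant for polynomials $P_1,P_2$. Letting $t\to+\infty$ shows that the constant is zero, so $P_1-tP_2=\mu P_2$. The right side tends to zero. The polynomial on the left therefore vanishes, and $P_2=P_1=0$.

Let $\nu$ be the law of $V(t,1)$ for $t$ uniform on $[0,1]$. The Jacobian of $(t_1,\dots,t_5)\mapsto\sum_jV(t_j,1)$ is a nonzero analytic function, so $\nu^{*5}$ has a density. It follows that $|\hat\nu(s)|\le1-c\min(1,|s|^2)$. The law of $V$ dominates $c\beta\nu$, so the characteristic function $\chi$ of $V-\mathbb EV$ satisfies

$$|\chi(s)|\le1-c\beta\min(1,|s|^2). \tag{A.4}$$

In particular, the bounded matrix $\Sigma=\beta^{-1}\operatorname{Cov}V$ has bounded inverse.

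For $|s|\le N^\eta$, the moment bounds of Step 1 give

$$\chi(\varepsilon s)^k=e^{-s^\top\Sigma s/2}\Big(1-\frac{i\varepsilon}{6\beta}\mathbb E\big[(s\cdot(V-\mathbb EV))^3\big]\Big)+O^*(\varepsilon^2).$$

For $|s|>N^\eta$, (A.4) bounds the left side by $\exp(-cN^{2\eta})$.

Add to $Y$ an independent $\mathcal N(0,N^{-2}\mathrm{Id})$ vector. By Fourier inversion, the density of the sum is uniformly within $O^*(\varepsilon^2)$ of the one-term Edgeworth density. Both have absolute mass $O(1/N)$ outside a ball of radius $CN^\eta$. Their total variation distance is therefore also $O^*(\varepsilon^2)$. The added vector changes $S_1+\varepsilon Q$ by $O^*(\varepsilon^2)$, outside an event of probability $O(1/N)$.

Fix a real $x$. When all coordinates of $(S,\Delta)$ are at most $N^{2\eta}$ in absolute value, $S_1+\varepsilon Q$ increases with $S_1$. It reaches $x$ at $S_1=x-\varepsilon Q|_{S_1=x}+O^*(\varepsilon^2)$. Integrating the Edgeworth density up to this boundary gives

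$$\mathbb P(S_1+\varepsilon Q\le x)=\Phi(x)-\varepsilon\varphi(x)\Big[\tfrac16K_{111}(x^2-1)+\mathbb E_0(Q\mid S_1=x)\Big]+O^*(\varepsilon^2), \tag{A.5}$$

locally uniformly in $x$. Here $\mathbb E_0$ refers to the centered Gaussian law with the covariance of $(S,\Delta)$.

*Step 5: the coefficient.* We have $\operatorname{Cov}S=\mathrm{Id}$ and $\operatorname{Cov}(S_i,\Delta_{jl})=M_{ijl}$. The bracket in (A.5) thus equals

$$\tfrac16(K+3M+L)_{111}\,x^2+\rho_1+(M+L)_{122}+\tfrac16(2L-K)_{111}.$$

Differentiating $\mathbb E[l'^2\mid T=t]=-\mathbb E[l''\mid T=t]=w(t)$ gives

$$\tilde A:=\beta^{-1}\mathbb E[w'(T)g^{\otimes3}]=K+2M=-M-L .$$

The term in $x^2$ vanishes, and the bracket becomes

$$\rho_1-(\tilde A_{111}+\tilde A_{122})+\tfrac12\tilde A_{111}.$$

The columns of $D$ represent $\sqrt\beta$ times an $I$-orthonormal basis whose first vector is $n_a$. By (4), the bracket is $\sqrt\beta\,b_\pi(\theta,a)$.

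Finally, by (A.3), the event $\{U\le r\}$ lies between two events of the form $\{S_1+\varepsilon Q\ge-\Phi^{-1}(r)\pm O^*(\varepsilon^2)\}$, up to probability $O(1/N)$. Apply (A.5) and use $\varepsilon\sqrt\beta=k^{-1/2}$. ∎

#### A.4.2. Proof of Proposition 4

Formula (A.1) gives (R1), and also $|I(\vartheta)|\ge c\beta^4$ on $\Theta_0$. Lemma 1 with $d=2$ gives $|I(\vartheta_h)|\le C\min(1,\beta_h)^4$. Together these imply (R2).

As $\beta\to0$, $G(0)$ tends to $p(m)\operatorname{diag}(w_0,w_2)$. As $\beta\to\infty$ at fixed $\alpha$, $\vartheta$ tends to $0$. This gives the two equivalents. The first is not integrable at $\beta=0$ when $s\le1/2$. For $s>1/2$, Lemma 1 gives integrability. ∎

#### A.4.3. Proof of Proposition 5

The definitions of $\bar x$ and $\sigma$ imply $\mathbb E[w(T)\zeta(X)^2]=0$. When we integrate (6) by parts, the term containing $(\zeta^3)'=3i\zeta^2/\sigma$ therefore vanishes. Since $W=\beta G_{11}(0)$, we obtain

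$$\frac{\Gamma}{\sqrt\beta}=-G_{11}(0)^{-3/2}\int w(t)\,\zeta(m+\beta t)^3\,p'(m+\beta t)\,dt .$$

The ratios $(\bar x-m)/\beta$ and $\sigma/\beta$ are continuous functions of $G(0)$, with limits $0$ and $\sqrt{w_2/w_0}$ at $\beta=0$. The right side thus extends continuously to the closure of $\Theta_0$, and is bounded there. At $\beta=0$ the integral is

$$p'(m)\int w(t)\big(1+it\sqrt{w_0/w_2}\big)^3dt=-2w_0\,p'(m).$$

This proves the statements about $\Gamma$ and $B_{\pi^*}$.

At $\beta=0$, a change of variable gives $|G(h)|=p(m)^2w_0w_2(1+h_2)^{-4}$. For $\pi=\beta^\gamma\pi_J$, it follows that

$$\nabla_h\log(\pi/\pi^*)\big|_{h=0}\to\big(0,\tfrac12-\gamma\big).$$

In the coordinates $h$, the vector $\sqrt\beta\,n_a$ is $G(0)^{-1}\xi(t)/(\xi(t)^\top G(0)^{-1}\xi(t))^{1/2}$. Its second component tends to $t/\sqrt{p(m)w_2(t^2+w_2/w_0)}$, uniformly in $t$. Substitution in (7) gives the second limit.

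The prior of [3] has density $\beta^2f(m)$ in $\vartheta$, with $f$ Gaussian. Since $\nabla_hm_h=O(\beta)$, its logarithmic gradient at $h=0$ tends to $(0,-2)$, as does that of $\pi_J$. ∎

#### A.4.4. Proof of Proposition 6

*(i)* Let $t_0=\Phi^{-1}(0.95)$, so that $\log a=m-\beta t_0$. Let $E$ be the event that there is a non-failure $i$ with $a_i>a$, such that all smaller intensities give non-failures and all larger ones give failures.

We first show that $q_r(a)=0$ on $E$. The truncated Jeffreys priors have finite mass by Lemma 1. For $m'$ slightly above $\log a_i$, we have $\ell_k(\theta')\to1$ as $\beta'\to0$. Hence $\int\ell_k\pi_J=\infty$, by Proposition 4.

On the other hand, fix a real $x$. On the set $\{\vartheta'\cdot\xi_a>x\}$ we have

$$x<\vartheta'\cdot\xi_a<\vartheta'\cdot\xi_{a_i},\qquad \ell_k(\theta')\le\Phi(-\vartheta'\cdot\xi_{a_i}).$$

Since $\pi_J$ is bounded, $\ell_k\pi_J$ has finite integral over this set. Its truncated posterior probability therefore tends to zero. As $x$ is arbitrary, $q_r(a)=0$, and the bound fails on $E$.

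The index $i$ is almost surely unique, so

$$\mathbb P(E)=k\beta\int_{-t_0}^\infty\Phi(-t)\,p(m+\beta t)\,\big(1-\beta e_\beta(t)\big)^{k-1}dt,$$

where

$$e_\beta(t)=\int_{-\infty}^t\Phi(s)p(m+\beta s)\,ds+\int_t^\infty\Phi(-s)p(m+\beta s)\,ds .$$

We have $e_\beta(t)\to p(m)\omega(t)$, with the even function $\omega(t)=2\varphi(t)+t(2\Phi(t)-1)$. Restrict the integral to $[-t_0,t_0]$ and apply Fatou's lemma, symmetry and Jensen's inequality:

$$\liminf_k\mathbb P(E)\ge\int_0^{t_0}e^{-\omega(t)}dt\ge t_0\exp\Big(-\frac1{t_0}\int_0^{t_0}\omega\Big).$$

Here $t_0>1.644$ and $\int_0^{t_0}\omega=0.45(t_0^2+1)+t_0\varphi(t_0)<1.84$. The lower bound exceeds $0.53$.

*(ii)* Fix $\eta\in(0,1/2)$. By Propositions 3 to 5, there is $N_0\ge2$ such that the coverage at level $1-\eta$ is at least $1-2\eta$ whenever $k\beta\ge N_0$. The same then holds at all higher levels.

Suppose now that $k\beta<N_0$. Constants may depend on $N_0$. Consider the rectangle

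$$\mathcal R=\{m-1/k\le m'\le m,\quad N_0/k\le\beta'\le2N_0/k\}.$$

Every curve in $\mathcal R$ lies above the true curve at all $a\le\alpha$. It suffices to bound the posterior probability of $\mathcal R$ from below.

By (A.1), the density of $\pi^*$ in $(m',\beta')$ is at most $C\beta'^{-1/2}$ everywhere, and at least $c\beta'^{-1/2}$ on $\mathcal R$. Thus $\pi^*(\mathcal R)\ge ck^{-3/2}$. Lemma 2 and properness give

$$\mathbb E_\theta\int\ell_k\,d\pi^*\le Ce^{-ck}+C\iint e^{-ck(\beta'+|m'-m|)}\beta'^{-1/2}\,dm'\,d\beta'\le Ck^{-3/2}. \tag{A.6}$$

For $\theta'\in\mathcal R$, put $t'=(X-m')/\beta'$, which has density at most $C\beta'$. The loss $-l(t',z)$ is at most $Ce^{-t'^2/2}$ if $z=\mathbf 1_{t'>0}$, and at most $C(1+t'^2)$ otherwise. For $|t'|\ge1$, the second case has conditional probability at most $\Phi(-|t'|/2)$, because $|m-m'|\le\beta'/2$ and $\beta\le\beta'$. Hence

$$\mathbb E_\theta[-\log\ell_k(\theta')]\le Ck\beta'\le C .$$

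Average this over $\mathcal R$ and apply Markov's and Jensen's inequalities. With probability at least $1-\eta$,

$$\int_{\mathcal R}\ell_k\,d\pi^*\ge ck^{-3/2}e^{-C/\eta}.$$

By (A.6) and Markov's inequality, the posterior probability of $\mathcal R$ is then at least some $c_\eta>0$, with probability at least $1-2\eta$. On that event $P_f(a)\le q_r(a)$ for all $a\le\alpha$ and $r>1-c_\eta$. Letting $\eta\to0$ completes the proof. ∎
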